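\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\def\1{\mathbf{1}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Chamberlin's excess trading at its maximum:\\ the kinetic souk with continuous arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We feed the kinetic bargaining model of Riane and David with constant flows of buyers and sellers, and ask which allocation it selects. We assume that the market is initially empty, that prices are bounded, that the demand and supply curves $D$ and $S$ are continuous, and that each side concedes with positive probability. We prove that the mean number of trades per unit of time converges to $\min(D+S)$, whatever the opening prices and the law of the concessions. This is the largest volume that the reservation prices allow, and it can be twice the Walrasian volume. The same limit is reached on a day of fixed length when the meeting rate goes to infinity. If both sides have the same flow of reservation prices, the allocative efficiency tends to zero. For H\"older curves, the distance to the maximal volume is $O(1/\log t)$, and this order can be attained. If moreover $D+S$ has a unique minimizer $p^*$, which is interior and nondegenerate, and near which the curves are $C^2$ with nonzero slopes, this distance is equivalent to $\pi^2S'(p^*)^2/\big(2(D+S)''(p^*)\log^2t\big)$, again independently of the bargaining.
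\end{abstract}

\tableofcontents

\section{Introduction}

In 1948, Edward Chamberlin reported that students who bargain in pairs tend to conclude more deals than the intersection of supply and demand predicts \cite{Chamberlin}. A buyer who would be excluded at the Walrasian price may find a cheap seller, and the buyer whom he displaces then deals with an expensive one. Bergstrom gave a theorem in support of this argument \cite{Bergstrom}. The excess has a ceiling. For any price $p$, every voluntary trade involves a buyer who values the good at $p$ or more, or a seller who values it at $p$ or less. Hence, if $D$ and $S$ are the demand and supply curves, the volume is at most
\begin{align*}
V^*=\min_p\big(D(p)+S(p)\big)\, .
\end{align*}
This formula appears in \cite{NiuParsons}, together with an algorithm by which a central auctioneer attains it. The Walrasian volume is $\min_p\max(D(p),S(p))$, and it may be only half of $V^*$.

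Riane and David recently introduced a Boltzmann-type equation for such markets, modelled on the Moroccan sheep souks \cite{RD}. Randomly paired agents concede a part of the difference between their prices, within the limits set by their reservation prices. They go home once they have traded, whereas in the earlier kinetic model of \cite{Burger} they switch sides. In the equation of \cite{RD}, everybody is present at the opening. The authors prove that the market converges to an exhausted state, and their simulations give volumes which exceed the Walrasian one by $4\%$ to $23\%$. They also observe, with a single late delivery of sheep, that the outcome depends on arrival times, and they list the addition of entry terms among possible extensions. This suggests a question: \emph{if the same population arrives gradually, where does the souk settle between the Walrasian volume and $V^*$, and how does this depend on the bargaining?}

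Earlier work on markets with arrivals offers two answers. When agents are strategic, they turn down poor deals, and the outcome becomes Walrasian as frictions vanish \cite{Gale,SS}. When agents accept any compatible order, but an order book gives priority to the best price, one obtains the model of Stigler and Luckock \cite{Stigler,Luckock}, studied rigorously in \cite{KY,Swart}. For uniform reservation prices, the volume associated with its competitive window is $0.782\ldots$ \cite[Lemma 7]{Swart}, strictly between the Walrasian value $1/2$ and $V^*=1$. The souk has neither strategic agents nor price priority. Since the non-strategic traders of \cite{GodeSunder} realize almost all the gains from trade in a double auction, one might still expect an outcome close to the Walrasian one.

In this paper, we show that the souk goes all the way to $V^*$. The reason is that the agents who are hard to serve accumulate. A cheap seller is at once absorbed by a crowd of poor buyers, so that a rich buyer meets almost only expensive sellers, and concedes until he buys from one of them.

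That a local matching rule may approach a maximum matching is known on graphs, for proportional allocation \cite{AZM} and for the monomer--dimer model at low temperature \cite{BLS}. These results do not cover the present dynamics, in which the types form a continuum and the compatibility of two agents depends on their past concessions. Our main tool is a comparison principle for a function of two prices. The explicit profiles to which we apply it have the same form as the maximum entropy couplings of ordered variables computed in \cite{BDDF}. Throughout, the market starts empty, prices are bounded, $D$ and $S$ are continuous, and each side concedes with positive probability. The paper is organized as follows.

\begin{enumerate}
\item[\emph{i}.] In Section \ref{sec:model}, we define the souk with arrivals and derive its balance laws.
\item[\emph{ii}.] In Section \ref{sec:barg}, we prove that, when both sides are crowded, almost all the waiting agents have reached their reservation price.
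\item[\emph{iii}.] In Section \ref{sec:long}, we prove that the mean volume converges to $V^*$ (Theorem \ref{thm:volume}), and we bound the resulting loss of surplus from below (Corollary \ref{cor:surplus}). For H\"older curves, we bound the speed of convergence. We find its exact equivalent when $D+S$ has a unique smooth nondegenerate interior minimum (Theorem \ref{thm:rate}).
\item[\emph{iv}.] In Section \ref{sec:ex}, we work out three examples, one of which has an efficiency tending to zero.
\end{enumerate}

\section{The souk with continuous arrivals}\label{sec:model}

\subsection{Agents and meetings}

We recall the rules of \cite{RD}. Fix $R>0$. A buyer has an offer $x$ and a reservation price $v$, and a seller has an asking price $y$ and a reservation price $c$. Their states lie in
\begin{align*}
\Omega_b=\{0\leq x\leq v\leq R\}\quad,\quad\Omega_s=\{0\leq c\leq y\leq R\}\, .
\end{align*}
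Two agents who meet with $y\leq x$ trade at the price $y$. If $y>x$, a pair $(a,b)$ is drawn from a probability measure $\Lambda$ on $[0,1]^2$, and the prices become
\begin{align*}
x'=\min\big(v,\,x+a(y-x)\big)\quad,\quad y'=\max\big(c,\,y-b(y-x)\big)\, .
\end{align*}
The agents then trade at the price $y'$ if $y'\leq x'$. Otherwise they separate and keep their new prices. Let $\chi=\1_{\{y>x\}}\1_{\{y'>x'\}}$ be the indicator of a separation. Offers never decrease, asking prices never increase, and every transaction price lies in $[c,v]$.

We call a buyer \emph{firm} if $x=v$, and \emph{flexible} if $x<v$. Likewise, a seller is firm if $y=c$, and flexible otherwise. A firm agent stays firm, and two firm agents trade if and only if $c\leq v$. The reflection $p\mapsto R-p$ of the prices, combined with the exchange of $a$ and $b$, swaps buyers and sellers and preserves $\chi$. The words \emph{by symmetry} refer to this reflection.

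\subsection{The kinetic equation}

Buyers and sellers arrive at constant rates, given by finite nonnegative measures $\sigma_b$ on $\Omega_b$ and $\sigma_s$ on $\Omega_s$, and leave when they have traded. Each pair meets at rate $\beta>0$. With $\Pi_t=f(t)\otimes g(t)\otimes\Lambda$, the distributions $f(t)$ and $g(t)$ of the waiting buyers and sellers satisfy $f(0)=g(0)=0$ and
\begin{align}\label{eq:kin}
\begin{cases}
\displaystyle\frac{d}{dt}\int\phi\,df(t)=\int\phi\,d\sigma_b+\beta\int\big(\chi\,\phi(x',v)-\phi(x,v)\big)\,d\Pi_t\, ,\\[3mm]
\displaystyle\frac{d}{dt}\int\psi\,dg(t)=\int\psi\,d\sigma_s+\beta\int\big(\chi\,\psi(y',c)-\psi(y,c)\big)\,d\Pi_t\, .
\end{cases}
\end{align}
We denote by $N_b(t),N_s(t)$ their total masses, and by $n_b(t),n_s(t)$ the masses of the flexible agents.

\begin{proposition}[Existence and uniqueness]\label{prop:wp}
System \eqref{eq:kin} has a unique global solution of class $C^1$ for the total variation norm. It is nonnegative, it satisfies \eqref{eq:kin} for all bounded Borel functions $\phi,\psi$, and, for $s\leq t$,
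\begin{align}\label{eq:duh}
f(t)\geq e^{-\beta\int_s^tN_s}f(s)\quad,\quad g(t)\geq e^{-\beta\int_s^tN_b}g(s)\, .
\end{align}
\end{proposition}

\begin{proof}
We follow \cite[Theorem 3.3]{RD}. The first equation reads $\partial_tf+\beta N_sf=\sigma_b+\mathcal{Q}_b^+(f,g)$, where $\mathcal{Q}_b^+$ is bilinear, bounded for the total variation norm, and preserves nonnegativity. The second one has the same form. The Cauchy--Lipschitz theorem gives a unique maximal solution. Freeze the functions $N_b,N_s$ of this solution in the Duhamel formulas. On short time intervals, the Picard iterates of these formulas are nonnegative and converge to the solution, which is therefore nonnegative. The same formulas give \eqref{eq:duh}. The masses grow at most linearly, so the solution is global. Finally, integration against a bounded Borel function is continuous for the total variation norm.
\end{proof}

Let $\mu$ be the marginal of $\sigma_b$ in $v$, and $\nu$ the marginal of $\sigma_s$ in $c$. For $p\in[0,R]$, we set
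\begin{gather*}
D(p)=\mu([p,R])\quad,\quad S(p)=\nu([0,p])\quad,\quad H=D+S\, ,\\
V^*=\inf_{[0,R]}H\quad,\quad\cP=\{p\in[0,R]\, ,\,H(p)=V^*\}\, .
\end{gather*}
The following assumptions are in force in the rest of the paper.

\begin{assumption}\label{ass}{\ }
\begin{enumerate}
\item[(H1)] The measures $\mu$ and $\nu$ have no atoms, and $V^*>0$.
\item[(H2)] There exists $\alpha\in(0,1)$ such that $\Lambda\{a\geq\alpha\}\geq\alpha$ and $\Lambda\{b\geq\alpha\}\geq\alpha$.
\end{enumerate}
\end{assumption}

By (H1), $H$ is continuous and $\cP$ is a nonempty compact set. The condition $V^*>0$ merely says that some trade is possible. Condition (H2) is equivalent to Assumption (A2) of \cite{RD}: each side concedes with positive probability. Nothing is assumed about the opening prices.

Let $\gamma_t$ be the marginal of $\beta(1-\chi)\Pi_t$ in $(v,c)$. It describes who trades with whom at time $t$. The \emph{volume}, the \emph{deficit} and the \emph{surplus} are
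\begin{align*}
\Vol(t)=\int_0^t\gamma_s([0,R]^2)\,ds\quad,\quad\Delta(t)=tV^*-\Vol(t)\quad,\quad\Sigma(t)=\int_0^t\!\int(v-c)\,d\gamma_s\,ds\, .
\end{align*}

\begin{remark}[Long days and frequent meetings]\label{rem:scale}
Suppose that $(f,g)$ solves \eqref{eq:kin} with meeting rate $1$, and let $A>0$. Then $\sqrt{A/\beta}\,(f,g)(\sqrt{A\beta}\,t)$ solves it with meeting rate $\beta$ and sources $A\sigma_b,A\sigma_s$. For $\Vol(t)/t$ and $\Sigma(t)/t$, the limit $t\to+\infty$ is therefore the same as the frictionless limit $\beta\to+\infty$ on a day of fixed length. Theorem \ref{thm:volume}, Corollary \ref{cor:surplus} and Theorem \ref{thm:rate} are invariant under this scaling. From now on, we take
\begin{align*}
\beta=1\quad,\quad D(0)\leq1\quad,\quad S(R)\leq1\, .
\end{align*}
Since firm agents stay firm, each of $N_b,N_s,n_b,n_s$ then has a derivative at most $1$, and is at most $t$.
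\end{remark}

\subsection{Balance laws}

Let $\bar f(t),\bar g(t)$ be the distributions of the reservation prices of the waiting agents, and $\hat f(t),\hat g(t)$ those of the firm ones. Test functions depending only on $v$ or $c$ give $\bar f(t)\leq t\mu$ and $\bar g(t)\leq t\nu$, so that these four measures have no atoms. By the bargaining rule,
\begin{align}\label{eq:sandwich}
\1_{\{c\leq v\}}\,\hat f(t)\otimes\hat g(t)\ \leq\ \gamma_t\ \leq\ \1_{\{c\leq v\}}\,\bar f(t)\otimes\bar g(t)\, .
\end{align}
The waiting demand, the waiting supply, and the number of trades across the price $p$ are
\begin{align*}
F(t,p)=\bar f(t)([p,R])\quad,\quad G(t,p)=\bar g(t)([0,p])\quad,\quad Z(t,p)=\int_0^t\gamma_s\{c\leq p\leq v\}\,ds\, .
\end{align*}

\begin{lemma}[Balance]
For $0\leq q\leq p\leq R$,
\begin{gather}
\frac{d}{dt}\big(\Vol(t)+F(t,p)+G(t,q)\big)=D(p)+S(q)-\gamma_t\{c\leq q,\,v\geq p\}+\gamma_t\{q<c\leq v<p\}\, ,\label{eq:two}\\
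F(t,p)+G(t,p)+Z(t,p)=t\big(H(p)-V^*\big)+\Delta(t)\, .\label{eq:one}
\end{gather}
Moreover,
\begin{align}\label{eq:crowd}
N_b(t)=t\big(D(0)-V^*\big)+\Delta(t)\quad,\quad N_s(t)=t\big(S(R)-V^*\big)+\Delta(t)\, ,
\end{align}
and $0\leq\Delta\leq\min(N_b,N_s)$.
\end{lemma}

\begin{proof}
By \eqref{eq:kin}, $\partial_tF(t,p)=D(p)-\gamma_t\{v\geq p\}$ and $\partial_tG(t,q)=S(q)-\gamma_t\{c\leq q\}$. Inclusion-exclusion gives \eqref{eq:two}. Integrating it for $q=p$ gives \eqref{eq:one}, and the choice $p\in\cP$ shows that $\Delta\geq0$. Finally, $N_b=tD(0)-\Vol$ and $N_s=tS(R)-\Vol$, with $D(0)=H(0)\geq V^*$ and $S(R)=H(R)\geq V^*$.
\end{proof}

\section{Bargaining in a crowded souk}\label{sec:barg}

The two bounds of \eqref{eq:sandwich} differ because of the flexible agents. In this section, we show that they are few when both sides are crowded. The difficulty is to exclude a stalemate, in which two crowds of flexible agents approach a common price from both sides without ever crossing it.

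\subsection{Lyapunov functionals}

We modify the bargaining room of \cite[Section 4.1]{RD} by adding a jump at the reservation price. Let $\phi_0(x,v)=(R+v-x)\1_{\{x<v\}}$, and
\begin{align*}
E_b(t)=\int\phi_0\,df(t)\quad,\quad\cD_b(t)=\int\big(\phi_0(x,v)-\chi\,\phi_0(x',v)\big)\,d\Pi_t\, .
\end{align*}
We define $E_s$ and $\cD_s$ by symmetry. The last integrand is nonnegative. It is at least $R$ when a flexible buyer trades or becomes firm, and it equals $a(y-x)$ when he separates and stays flexible. Using (H2) and $|y-x|\leq R$, we obtain
\begin{gather}
Rn_b\leq E_b\leq2Rn_b\quad,\quad E_b'\leq2R-\cD_b\quad,\quad\int_0^T(\cD_b+\cD_s)\,dt\leq4RT\, ,\label{eq:E}\\
\cD_b\geq\iint\1_{\{x<v\}}\Big(R\,\1_{\{y\leq x\}}+\alpha^2(y-x)^+\Big)df\,dg\geq\alpha^2\iint\1_{\{x<v\}}\,|y-x|\,df\,dg\, .\label{eq:diss}
\end{gather}
Fix an integer $k\geq1$ such that $(1-\alpha)^k\leq1/2$.

\begin{lemma}[No stalemate]\label{lem:stale}
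There exists $C$, depending only on $\alpha$, such that, if $\vartheta\in(0,1)$ and $T\geq C\vartheta^{-2k-2}$, then $\min(n_b,n_s)<2\vartheta T$ on $[0,T]$.
\end{lemma}

\begin{proof}
\emph{Step 1: dissipation on a short interval.} Let $\tau=1/T$. Suppose that $s+2\tau\leq T$ and that $n_b(s),n_s(s)\geq\vartheta T$. We claim that
\begin{align}\label{eq:window}
\int_s^{s+2\tau}(\cD_b+\cD_s)\,dt\geq\eta_0\,R\,\vartheta^{2k+2}\,T\, ,
\end{align}
where $\eta_0>0$ depends only on $\alpha$. Let $x_0$ be a median of the offers of the flexible buyers at time $s$, and $y_0$ a median of the asking prices of the flexible sellers. Since $N_b,N_s\leq T$, \eqref{eq:duh} shows that, throughout $[s,s+2\tau]$, the flexible agents in each of the four sets
\begin{align*}
\{x\leq x_0\}\, ,\quad\{x\geq x_0\}\, ,\quad\{y\leq y_0\}\, ,\quad\{y\geq y_0\}
\end{align*}
have mass at least $e^{-2}\vartheta T/2$. If $y_0\leq x_0$, \eqref{eq:diss} gives $\cD_b\geq R(e^{-2}\vartheta T/2)^2$ on this interval, and \eqref{eq:window} follows.

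Suppose now that $x_0<y_0$, and set $x_j=y_0-(1-\alpha)^j(y_0-x_0)$. Let
\begin{align*}
X_b(t)=\int_s^t\!\int\1_{\{x<v\}}\big(1-\chi\1_{\{x'<v\}}\big)\,d\Pi_{t'}\,dt'\leq\frac1R\int_s^t\cD_b\,dt'
\end{align*}
be the mass of the flexible buyers who have traded or become firm since time $s$, and define $X_s$ likewise. Set
\begin{align*}
P_j(t)=X_b(t)+f(t)\{x_j\leq x<v\}\, .
\end{align*}
A buyer who leaves $\{x_j\leq x<v\}$ is counted in $X_b$, so that $P_j$ is nondecreasing. In particular, $P_0\geq\vartheta T/2$. Consider a flexible buyer with $x_j\leq x<x_{j+1}$ who meets a seller with $y\geq y_0$ and draws $a\geq\alpha$. Since $x+a(y-x)\geq x_{j+1}$, he trades, becomes firm, or enters $\{x_{j+1}\leq x<v\}$. Hence, on $[s,s+2\tau]$,
\begin{align*}
P_{j+1}'\geq\rho\,(P_j-P_{j+1})\quad,\quad\rho=\alpha e^{-2}\vartheta T/2\, .
\end{align*}
By induction, $P_j(s+t)\geq\frac{\vartheta T}{2}e^{-\rho t}(\rho t)^j/j!$ for $0\leq t\leq 2\tau$. Taking $t=\tau$ and using monotonicity, we get $P_k\geq2\eta_1\vartheta^{k+1}T$ on $[s+\tau,s+2\tau]$, where $\eta_1>0$ depends only on $\alpha$. Note that $x_k\geq(x_0+y_0)/2$. The symmetric estimates hold for the sellers.

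If $X_b(s+2\tau)$ or $X_s(s+2\tau)$ is at least $\eta_1\vartheta^{k+1}T$, then \eqref{eq:window} holds. Otherwise, throughout $[s+\tau,s+2\tau]$, the flexible buyers with $x\geq(x_0+y_0)/2$ and the sellers with $y\leq(x_0+y_0)/2$ both have mass at least $\eta_1\vartheta^{k+1}T$. Then $\cD_b\geq R(\eta_1\vartheta^{k+1}T)^2$ on this interval by \eqref{eq:diss}, and \eqref{eq:window} holds again.

\emph{Step 2: conclusion.} Take $C\geq1$, so that $\vartheta T\geq1$. Suppose that $n_b(t),n_s(t)\geq2\vartheta T$ for some $t\leq T$. Since $n_b',n_s'\leq1$, we have $t\geq2$ and $n_b,n_s\geq\vartheta T$ on $[t-1,t]$. This interval contains $\lfloor T/2\rfloor$ nonoverlapping intervals of length $2\tau$. By \eqref{eq:window} and \eqref{eq:E}, $\lfloor T/2\rfloor\eta_0\vartheta^{2k+2}\leq4$, which is false if $C$ is large enough.
\end{proof}

\subsection{The number of flexible agents}

\begin{proposition}[Crowds are firm]\label{prop:firm}
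For every $\theta\in(0,1)$, there exists $C_\theta$ such that, for $T\geq C_\theta$ and $t\leq T$,
\begin{align*}
\min\big(N_b(t),N_s(t)\big)\geq\theta T\quad\Longrightarrow\quad n_b(t)+n_s(t)\leq\frac{C_\theta}{T}\, .
\end{align*}
If $D$ and $S$ are H\"older continuous, one can take $C_\theta=C\theta^{-K}$, with $C$ and $K$ independent of $\theta$.
\end{proposition}

\begin{proof}
Let $\vartheta=\theta/5$. By (H1), there is $\ell\in(0,R]$ such that every interval of length $2\ell$ has mass at most $\vartheta/2$ for $\mu$ and for $\nu$. Set $\lambda=\alpha^2\ell\vartheta/(4R)\leq1$.

\emph{Step 1: firm sellers make the buyers firm.} Suppose that the firm sellers have mass at least $\vartheta T$ throughout an interval $[s-1,s]\subset[0,T]$. Since $\hat g\leq T\nu$, for every $x$, those with $|y-x|\geq\ell$ have mass at least $\vartheta T/2$. By \eqref{eq:E} and \eqref{eq:diss}, $E_b'\leq2R-\lambda TE_b$ on $[s-1,s]$. As $E_b\leq2RT$,
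\begin{align*}
n_b(s)\leq2Te^{-\lambda T}+\frac{2}{\lambda T}\leq\frac{6}{\lambda^2T}\, .
\end{align*}
The symmetric statement also holds.

\emph{Step 2: one side is firm.} Let $T$ be so large that Lemma \ref{lem:stale} applies, $\vartheta T\geq2$ and $\lambda^2T\geq6$. Suppose that $N_b(t),N_s(t)\geq5\vartheta T$. Then $t\geq2$, and $N_b,N_s\geq4\vartheta T$ on $[t-2,t]$. By Lemma \ref{lem:stale} and by symmetry, we may assume that $n_s(t-2)<2\vartheta T$. Then $n_s\leq3\vartheta T$ on $[t-2,t]$, where the firm sellers thus have mass at least $\vartheta T$. By Step 1, $n_b\leq6/(\lambda^2T)\leq\vartheta T$ on $[t-1,t]$. The firm buyers therefore have mass at least $\vartheta T$ on $[t-1,t]$, and Step 1 gives $n_s(t)\leq6/(\lambda^2T)$.

For H\"older curves, $\ell$ can be taken equal to a constant times a power of $\vartheta$. All the above constants are then bounded by a constant times a power of $1/\theta$.
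\end{proof}

\section{Long-time behaviour}\label{sec:long}

\subsection{Stationary profiles}

For $0<\eps\leq V^*$, let $J=H-V^*+\eps$, and
\begin{align}\label{eq:profile}
\delta=\sqrt{J(0)}\,\exp\Big(-\frac12\int_0^R\frac{d\mu}{J}\Big)\, ,\quad F_\eps(p)=\delta\exp\int_p^R\frac{d\mu}{J}\, ,\quad G_\eps(p)=\delta\exp\int_0^p\frac{d\nu}{J}\, .
\end{align}
Both $J$ and $\delta$ depend on $\eps$, and $\delta\leq1$. We denote by $f_\eps=-dF_\eps$ and $g_\eps=dG_\eps$ the corresponding nonnegative measures. For $q\leq p$ and two nonnegative measures $\xi,\zeta$, set
\begin{align}\label{eq:B}
B_{q,p}(\xi,\zeta)=(\xi\otimes\zeta)\{q\leq c\leq v\leq p\}=\int_{[q,p]}\xi([c,p])\,d\zeta(c)=\int_{[q,p]}\zeta([q,v])\,d\xi(v)\, .
\end{align}

\begin{lemma}\label{lem:profile}
We have $F_\eps G_\eps=J$ and $\delta\leq F_\eps,G_\eps\leq1/\delta$. For all $q\leq p$,
\begin{align}\label{eq:stat}
D(p)+S(q)-F_\eps(p)\,G_\eps(q)+B_{q,p}(f_\eps,g_\eps)=V^*-\eps\, .
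\end{align}
\end{lemma}

\begin{proof}
The function $J$ is positive, continuous and of bounded variation, with $dJ=d\nu-d\mu$. By the chain rule, $d\log(F_\eps G_\eps)=d\log J$. Since $F_\eps(0)G_\eps(0)=J(0)$, the first identity follows. It gives $F_\eps(0)=J(0)/\delta\leq1/\delta$ and $G_\eps(R)=J(R)/\delta\leq1/\delta$, hence the bounds, by monotonicity. It also gives $G_\eps\,df_\eps=d\mu$, so that
\begin{align*}
B_{q,p}(f_\eps,g_\eps)=\int_q^p\big(G_\eps(v)-G_\eps(q)\big)\,df_\eps(v)=D(q)-D(p)-J(q)+F_\eps(p)\,G_\eps(q)\, .
\end{align*}
This is \eqref{eq:stat}.
\end{proof}

One may think of $(f_\eps,g_\eps)$ as a steady souk of firm agents, to which a stock $\delta$ of agents who accept any price has been added on each side. The proofs below express that the real souk at time $t$ trades at about the same rate as this one, with $\delta\approx1/t$.

\subsection{A comparison principle}

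For $0\leq q\leq p\leq R$, let
\begin{align*}
u(t,q,p)=\Vol(t)+\big(F(t,p)-F_\eps(p)\big)+\big(G(t,q)-G_\eps(q)\big)\, .
\end{align*}
Let $u_-(t)$ and $u_+(t)$ be the minimum and the maximum of this continuous function of $(q,p)$ on the triangle $\{q\leq p\}$. Since $u(t,0,R)=\Vol(t)-2\delta$,
\begin{align}\label{eq:ubounds}
\Vol(t)-\frac2\delta\leq u_-(t)\leq\Vol(t)-2\delta\leq u_+(t)\quad,\quad u_+(0)=-2\delta\, .
\end{align}

\begin{lemma}[Comparison]\label{lem:comp}
The functions $u_\pm$ are locally Lipschitz continuous. For almost every $t$,
\begin{align}\label{eq:lower}
u_-'(t)\geq V^*-\eps-\frac{n_b(t)+n_s(t)}{\delta}\, ,
\end{align}
and every maximizer $(q,p)$ of $u(t,\cdot,\cdot)$ satisfies $G_\eps(q)\leq t+1$, $F_\eps(p)\leq t+1$ and
\begin{align}\label{eq:upper}
u_+'(t)\leq V^*-\eps+n_b(t)\,G(t,q)+n_s(t)\,F(t,p)+4\delta\,(t+1)\, .
\end{align}
\end{lemma}

\begin{proof}
The derivative $\partial_tu$ is given by \eqref{eq:two}. It is bounded on bounded time intervals, uniformly in $(q,p)$, so that $u_\pm$ are locally Lipschitz continuous. Fix $t>0$ at which both are differentiable. If $(q,p)$ is an extremizer at time $t$, the function $u_\pm-u(\cdot,q,p)$ has a constant sign and vanishes at $t$. Hence $u_\pm'(t)=\partial_tu(t,q,p)$. We now omit $t$, and write $B=B_{q,p}$.

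\emph{Step 1: at a minimizer.} Comparing $(q,p)$ with $(q,R)$ and $(0,p)$ gives $F(p)\leq F_\eps(p)$ and $G(q)\leq G_\eps(q)$. By \eqref{eq:sandwich},
\begin{align*}
\gamma\{c\leq q,\,v\geq p\}\leq F_\eps(p)\,G_\eps(q)\, .
\end{align*}
Comparing $(q,p)$ with $(q,w)$ and $(w,p)$, for $w\in[q,p]$, gives
\begin{align}\label{eq:tails}
\bar f([w,p])\geq f_\eps([w,p])\quad,\quad\bar g([q,w])\geq g_\eps([q,w])\, .
\end{align}
Define measures $\xi,\zeta$ on $[q,p]$ by
\begin{align*}
\xi([w,p])=\big(f_\eps([w,p])-n_b\big)^+\quad,\quad\zeta([q,w])=\big(g_\eps([q,w])-n_s\big)^+\, .
\end{align*}
They are obtained from the restrictions of $f_\eps$ and $g_\eps$ by removing masses at most $n_b$ and $n_s$. By \eqref{eq:tails}, $\hat f([w,p])\geq\xi([w,p])$ and $\hat g([q,w])\geq\zeta([q,w])$. We use \eqref{eq:sandwich}, then the two expressions in \eqref{eq:B}, then the fact that $f_\eps$ and $g_\eps$ have mass at most $1/\delta$:
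\begin{align*}
\gamma\{q<c\leq v<p\}\geq B(\hat f,\hat g)\geq B(\xi,\hat g)\geq B(\xi,\zeta)\geq B(f_\eps,g_\eps)-\frac{n_b+n_s}{\delta}\, .
\end{align*}
With \eqref{eq:two} and \eqref{eq:stat}, this proves \eqref{eq:lower}.

\emph{Step 2: at a maximizer.} The inequalities \eqref{eq:tails} are reversed, so that
\begin{align*}
\gamma\{q<c\leq v<p\}\leq B(\bar f,\bar g)\leq B(f_\eps,\bar g)\leq B(f_\eps,g_\eps)\, .
\end{align*}
Comparison with $(q,R)$ and $(0,p)$ gives $F_\eps(p)\leq F(p)+\delta\leq t+1$ and $G_\eps(q)\leq G(q)+\delta\leq t+1$. By \eqref{eq:sandwich},
\begin{align*}
\gamma\{c\leq q,\,v\geq p\}&\geq\big(F_\eps(p)-\delta-n_b\big)^+\big(G_\eps(q)-\delta-n_s\big)^+\\
&\geq F_\eps(p)G_\eps(q)-(n_b+\delta)\big(G(q)+\delta\big)-(n_s+\delta)\big(F(p)+\delta\big)\, .
\end{align*}
Since $n_b,n_s,F,G\leq t$ and $\delta\leq1$, \eqref{eq:upper} follows from \eqref{eq:two} and \eqref{eq:stat}.
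\end{proof}

\subsection{Convergence to the maximal volume}

\begin{theorem}[Maximal volume]\label{thm:volume}
Under Assumption \ref{ass},
\begin{align*}
\lim_{t\to+\infty}\frac{\Vol(t)}{t}=\min_{p\in[0,R]}\big(D(p)+S(p)\big)\, .
\end{align*}
\end{theorem}

\begin{proof}
We show that, for $\theta\in(0,1)$, $\eps\in(0,V^*]$ and $T\geq C_\theta$,
\begin{align}\label{eq:main}
0\leq\frac{\Delta(T)}{T}\leq\theta+\eps+\frac{C_\theta+2}{\delta\,T}\, .
\end{align}
We may assume that $\Delta(T)>\theta T$. Let $s<T$ be the last time at which $\Delta(s)=\theta T$. On $[s,T]$, we have $\min(N_b,N_s)\geq\Delta\geq\theta T$, hence $n_b+n_s\leq C_\theta/T$ by Proposition \ref{prop:firm}. By \eqref{eq:ubounds} and \eqref{eq:lower},
\begin{align*}
\Vol(T)-\Vol(s)\geq u_-(T)-u_-(s)-\frac2\delta\geq(V^*-\eps)(T-s)-\frac{C_\theta+2}{\delta}\, ,
\end{align*}
which gives \eqref{eq:main}. We let $T\to+\infty$, and then $\theta,\eps\to0$.
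\end{proof}

Let $p_W$ be a Walrasian price, that is, a solution of $D(p_W)=S(p_W)$. The Walrasian volume and surplus per unit of time are
\begin{align*}
V_W=D(p_W)\quad,\quad\Sigma_W=\int(v-p_W)^+d\mu+\int(p_W-c)^+d\nu=\int_0^R\min(D,S)\,dp\, .
\end{align*}
We have $V_W\leq V^*\leq H(p_W)=2V_W$. The \emph{allocative efficiency} is $\Sigma(t)/(t\Sigma_W)$. As in \cite{RD}, $h(t)$ denotes the measure which counts the prices of the trades concluded before $t$.

\begin{corollary}[Splitting of the market and loss of surplus]\label{cor:surplus}
Under Assumption \ref{ass}, the following holds as $t\to+\infty$.
\begin{enumerate}
\item For $p\in\cP$, the quantities $F(t,p)$, $G(t,p)$ and $Z(t,p)$ are $o(t)$, and $h(t)([0,p])/t\to S(p)$.
\item We have
\begin{align}\label{eq:loss}
\limsup\frac{\Sigma(t)}{t}\leq\Sigma_W-\int_0^R\big(V^*-\max(D,S)\big)^+dp\, .
\end{align}
If $D$ and $S$ are strictly monotone near $p_W$, then $V^*>V_W$ and the integral is positive.
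\item If $D(0)=S(R)=V^*$, then $\Sigma(t)/t\to\int v\,d\mu-\int c\,d\nu$.
\item If $\mu=\nu$, the allocative efficiency tends to $0$, and $h(t)/t\to\nu$ narrowly.
\end{enumerate}
\end{corollary}

\begin{proof}
\emph{(1)} For $p\in\cP$, \eqref{eq:one} reads $F+G+Z=\Delta=o(t)$. A trade at a price at most $p$ has $c\leq p$, and a trade with $v<p$ has a price at most $p$. Hence
\begin{align*}
tS(p)-G(t,p)-Z(t,p)\leq h(t)([0,p])\leq tS(p)\, .
\end{align*}

\emph{(2)} By Fubini's theorem, $\Sigma(t)=\int_0^RZ(t,p)\,dp$. We have $Z\leq t\min(D,S)$, and $Z\leq t(H-V^*)+\Delta$ by \eqref{eq:one}. Inequality \eqref{eq:loss} follows, since
\begin{align*}
\min(D,S,H-V^*)=\min(D,S)-\big(V^*-\max(D,S)\big)^+\, .
\end{align*}
Under the strict monotonicity, $H(p)\geq\max(D(p),S(p))>V_W$ for $p\neq p_W$. Also $H(p_W)=2V_W>V_W$, because $V_W\geq V^*/2>0$. Thus $V^*>V_W$, and the integrand is positive near $p_W$.

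\emph{(3)} We have $\Sigma(t)=t\int v\,d\mu-t\int c\,d\nu-\int v\,d\bar f(t)+\int c\,d\bar g(t)$, and $N_b=N_s=\Delta=o(t)$ by \eqref{eq:crowd}.

\emph{(4)} Here $H$ is constant and $\cP=[0,R]$, so that (3) and (1) apply.
\end{proof}

Item (1) has a direct reading. At a price $p\in\cP$, almost all the buyers who value a sheep above $p$ are served, and so are almost all the sellers who value it below $p$. Yet these two groups almost never trade with each other. When $p=p_W$, they are exactly the two groups that the Walrasian allocation would pair.

\subsection{Speed of convergence}

We say that \emph{both sides are in excess} if $V^*<\min(D(0),S(R))$. In this case, the next lemma controls the terms of \eqref{eq:upper} which come from the flexible agents.

\begin{lemma}\label{lem:error}
Assume that both sides are in excess. There exists $C_0$ with the following property. If $M\geq1$ and $p_1<p_2$ satisfy
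\begin{align}\label{eq:interval}
\mu([p_1,p_2])>C_0\,(M+1)\big(H(p_2)-V^*\big)\, ,
\end{align}
then there exists $C_1$ such that, for all $T>0$ and $q\leq p_1$,
\begin{align*}
\int_0^Tn_b(t)\,G(t,q)\,dt\leq\frac{Z(T,q)}{M}+C_1\, .
\end{align*}
The symmetric statement holds for $\int_0^Tn_s(t)F(t,p)\,dt$.
\end{lemma}

\begin{proof}
By \eqref{eq:crowd}, $N_b(t),N_s(t)\geq\theta t$ for some fixed $\theta\in(0,1)$. Proposition \ref{prop:firm}, with $T=t$ and $C_0=C_\theta$, gives $n_b(t)+n_s(t)\leq C_0/t$ for $t\geq C_0$.

Choose $L>H(p_2)-V^*$ such that $\mu([p_1,p_2])>C_0(M+1)L$. By \eqref{eq:one} and Theorem \ref{thm:volume}, $G(t,p_2)\leq Lt$ for large $t$. Let $Y(t)=\bar f(t)([p_1,p_2])$. By \eqref{eq:sandwich}, $Y'\geq\mu([p_1,p_2])-G(t,p_2)Y$. Thus, for large $t$,
\begin{align*}
(tY)'\geq t\,\big(\mu([p_1,p_2])-L\,tY\big)\, ,
\end{align*}
which implies $\liminf tY(t)\geq\mu([p_1,p_2])/L>C_0(M+1)$. Consequently, after some time $t_1\geq C_0$, the firm buyers with $v\geq p_1$ have mass at least $Y-n_b\geq Mn_b$. For $q\leq p_1$ and $t\geq t_1$, \eqref{eq:sandwich} then gives
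\begin{align*}
\partial_tZ(t,q)\geq M\,n_b(t)\,\big(G(t,q)-n_s(t)\big)\, .
\end{align*}
We integrate, using $n_bn_s\leq C_0^2/t^2$ after $t_1$, and $n_bG\leq t_1^2$ before.
\end{proof}

\begin{theorem}[Logarithmic corrections]\label{thm:rate}
Suppose that Assumption \ref{ass} holds, and that $D$ and $S$ are H\"older continuous.
\begin{enumerate}
\item We have
\begin{align*}
\limsup_{t\to+\infty}\ \Big(V^*-\frac{\Vol(t)}{t}\Big)\log t\leq\frac{\mu(\cP)}{2}\, .
\end{align*}
The limit exists and equals $\mu(\cP)/2$ if both sides are in excess, or if all agents are firm on arrival.
\item Assume that $\cP=\{p^*\}$ with $0<p^*<R$, that $D$ and $S$ are of class $C^2$ near $p^*$, and that $S'(p^*)>0$ and $H''(p^*)>0$. Then
\begin{align*}
V^*-\frac{\Vol(t)}{t}\ \sim\ \frac{\pi^2\,S'(p^*)^2}{2\,H''(p^*)\,\log^2t}\qquad\text{as }t\to+\infty\, .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
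We treat both cases together. In case (2), let $m=S'(p^*)=-D'(p^*)$ and $\kappa=H''(p^*)/2$. Both sides are then in excess, since $0,R\notin\cP$. Given $z>0$, we set
\begin{align*}
\eps=\frac{z}{\log T}\, ,\quad z^*=\frac{\mu(\cP)}{2}\quad\text{in case (1)}\, ,\qquad\eps=\frac{z}{\log^2T}\, ,\quad z^*=\frac{\pi^2m^2}{4\kappa}\quad\text{in case (2)}\, .
\end{align*}
All limits are taken as $T\to+\infty$, with $z$ fixed.

\emph{Step 1: the size of $\delta$.} In case (1), $\eps/J\to\1_\cP$ and $0\leq\eps/J\leq1$. Hence, for every fixed interval $I$,
\begin{align}\label{eq:flat}
\frac{1}{\log T}\int_I\frac{d\mu}{J}\longrightarrow\frac{\mu(\cP\cap I)}{z}\, .
\end{align}
In case (2), $1/J$ is bounded away from $p^*$, and $H(p)-V^*\geq\kappa(p-p^*)^2/2$ near $p^*$. The change of variable $p=p^*+w/\log T$ and dominated convergence give, for every interval $I\subset\mathbb{R}$,
\begin{align}\label{eq:quad}
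\frac{1}{\log T}\int_{p^*+I/\log T}\frac{d\mu}{J}\longrightarrow\int_I\frac{m\,dw}{z+\kappa w^2}\, .
\end{align}
For $I=\mathbb{R}$, this limit is $\pi m/\sqrt{\kappa z}$. Since $\eps\leq J(0)\leq1$, \eqref{eq:profile} yields
\begin{align*}
1/\delta=T^{\,r+o(1)}\, ,\qquad r=z^*/z\ \text{ in case (1)}\, ,\qquad r=\sqrt{z^*/z}\ \text{ in case (2)}\, .
\end{align*}

\emph{Step 2: upper bound on the deficit.} Let $z>z^*$, so that $r<1$. We take $\theta=(\log T)^{-3}$ in \eqref{eq:main}. This is allowed for large $T$, since $C_\theta$ is bounded by a power of $\log T$. We obtain $\Delta(T)\leq(1+o(1))\,\eps T$. Letting $z$ decrease to $z^*$ proves the upper bounds in (1) and (2). In particular, $\Delta(T)=O(\eps T)$ for every choice of $z>0$.

\emph{Step 3: localization of the maximizers.} For the lower bounds, we may assume that $z^*>0$. Let $0<z<z^*$, so that $r>1$. We choose prices $p_T$ and $q_T$ such that, for large $T$,
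\begin{align}\label{eq:ends}
\int_0^{p_T}\frac{d\mu}{J}\leq\frac{r-1}{2}\log T\quad,\quad\int_{q_T}^R\frac{d\mu}{J}\leq\frac{r-1}{2}\log T\, .
\end{align}
In case (2), by \eqref{eq:quad}, we can take $p_T=p^*-w_0/\log T$ and $q_T=p^*+w_0/\log T$, with $w_0$ a large constant. In case (1), by \eqref{eq:flat}, we can take $p_T,q_T\in\cP$, independent of $T$, such that $\mu(\cP\cap[0,p_T])$ and $\mu(\cP\cap[q_T,R])$ belong to $\big(0,z(r-1)/2\big)$. Such points exist because $\cP$ is closed, $\mu(\cP)>0$, and $\mu$ has no atoms.

By Lemma \ref{lem:profile},
\begin{align*}
F_\eps(p_T)=\frac{J(0)}{\delta}\exp\Big(-\int_0^{p_T}\frac{d\mu}{J}\Big)\quad,\quad G_\eps(q_T)=\frac{J(q_T)}{\delta}\exp\Big(-\int_{q_T}^R\frac{d\mu}{J}\Big)\, .
\end{align*}
By \eqref{eq:ends} and $J\geq\eps$, both are at least $T^{(r+1)/2+o(1)}$, which exceeds $T+1$ for large $T$. For almost every $t\leq T$, the maximizers of Lemma \ref{lem:comp} therefore satisfy $q\leq q_T$ and $p\geq p_T$. Integrating \eqref{eq:upper} and using \eqref{eq:ubounds}, we get
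\begin{align}\label{eq:volup}
\Vol(T)\leq(V^*-\eps)\,T+\int_0^T\big(n_b(t)G(t,q_T)+n_s(t)F(t,p_T)\big)\,dt+4\delta\,T(T+1)\, .
\end{align}
The last term is $o(\eps T)$, since $r>1$.

\emph{Step 4: the flexible agents are negligible.} If all agents are firm on arrival, then $n_b=n_s=0$, and the integral in \eqref{eq:volup} vanishes. Suppose instead that both sides are in excess, and let $M\geq1$.

In case (1), the interval $[p_1,p_2]=[q_T,\max\cP]$ satisfies \eqref{eq:interval}, whose right-hand side is zero. In case (2), we take $[p_1,p_2]=[p^*+d,p^*+2d]$. As $d\to0$, the left-hand side of \eqref{eq:interval} is equivalent to $md$ and the right-hand side is $O(d^2)$, so that \eqref{eq:interval} holds for a small fixed $d$. In both cases, $q_T\leq p_1$ for large $T$. Moreover, by \eqref{eq:one} and Step 2,
\begin{align*}
Z(T,q_T)\leq T\big(H(q_T)-V^*\big)+\Delta(T)=O(\eps T)\, ,
\end{align*}
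with a constant independent of $M$. Since $M$ is arbitrary, Lemma \ref{lem:error} gives $\int_0^Tn_b(t)G(t,q_T)\,dt=o(\eps T)$.

The other term is treated by symmetry. In case (2), we use the interval $[p^*-2d,p^*-d]$. In case (1), we use $[\min\cP,p_T]$, which has the same positive mass for $\nu$ as for $\mu$, because $H$ takes the same value at its two ends.

Thus \eqref{eq:volup} gives $\Delta(T)\geq(1-o(1))\,\eps T$. Letting $z$ increase to $z^*$ ends the proof.
\end{proof}

\begin{remark}
In item (2), neither of the first two terms of the volume depends on $\Lambda$ or on the opening prices. By Remark \ref{rem:scale}, the same expansion holds on a day of fixed length as $\beta\to+\infty$, with $\frac12\log\beta$ in place of $\log t$. A correction of the form $\pi^2/\log^2$ also occurs for the speed of fronts with a cutoff \cite{BD}. We do not use this analogy.
\end{remark}

\section{Illustration}\label{sec:ex}

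In the three examples below, both flows have total rate $1$. Unless otherwise stated, the opening prices are arbitrary, and $\Lambda$ is any law satisfying (H2). The figures come from the formulas above, and no simulation is involved.

\emph{The reference population of Riane and David.} In \cite[Section 5]{RD}, the values $v$ and the costs $c$ are Gaussian, with means $3500$ and $3000$ dirhams and standard deviation $600$. We condition both laws to $[500,6000]$, which does not affect the rounded figures. The ratio of their densities is increasing, so that $\mu$ stochastically dominates $\nu$. Hence $H\geq1$ and $V^*=1$: all but a vanishing fraction of the agents trade. On the other hand, $p_W=3250$, $V_W\approx0.66$ and $\Sigma_W\approx770$. By Theorem \ref{thm:volume} and Corollary \ref{cor:surplus}~(3),
\begin{align*}
\frac{\Vol(t)}{t\,V_W}\to\frac{1}{V_W}\approx1.51\quad,\quad\frac{\Sigma(t)}{t\,\Sigma_W}\to\frac{500}{\Sigma_W}\approx0.65\, .
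\end{align*}
When everybody is present at the opening, the simulated volume ratios of \cite{RD} range from $1.04$ to $1.23$, according to the concession rates.

\emph{Convex curves.} Let $D(p)=(1-p)^2$ and $S(p)=p^2$ on $[0,1]$. Then $p^*=p_W=1/2$, $V_W=1/4$ and $\Sigma_W=1/12$. Theorem \ref{thm:rate}~(2) and \eqref{eq:loss} give
\begin{align*}
\frac{\Vol(t)}{t}=\frac12-\frac{\pi^2+o(1)}{8\log^2t}\quad,\quad\limsup_{t\to+\infty}\frac{\Sigma(t)}{t\,\Sigma_W}\leq6-4\sqrt2\approx0.34\, .
\end{align*}

\emph{Linear curves.} Let $D(p)=1-p$ and $S(p)=p$ on $[0,1]$, as in the uniform Stigler--Luckock model. Then $V_W=1/2$, $V^*=1$ and $\Sigma_W=1/4$. The transaction prices become uniformly distributed on $[0,1]$. Since $\Sigma(t)=\int_0^1Z(t,p)\,dp\leq\Delta(t)$, Theorem \ref{thm:rate}~(1) gives
\begin{align}\label{eq:linear}
\frac{\Sigma(t)}{t\,\Sigma_W}\leq\frac{2+o(1)}{\log t}\, .
\end{align}
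This is an equality when the agents are firm on arrival. Indeed, fix $p\in(0,1)$, and take $\eps=z/\log T$ with $|p-\frac12|<z<\frac12$. By \eqref{eq:profile}, $\delta\leq T^{-1/(2z)}$ and $F_\eps(p),G_\eps(p)\leq T^{|p-1/2|/z}$. By \eqref{eq:one} and \eqref{eq:upper},
\begin{align*}
T-Z(T,p)-F_\eps(p)-G_\eps(p)=u(T,p,p)\leq u_+(T)\leq(1-\eps)\,T+4\delta\,T(T+1)\, .
\end{align*}
Hence $Z(T,p)\geq(1-o(1))\,\eps T$. We let $z$ increase to $\frac12$, and conclude by Fatou's lemma.

\section{Conclusion}

With constant arrivals, and under Assumption \ref{ass}, the kinetic souk realizes the largest volume that voluntary exchange permits. This holds for every fixed concession law, however slow. If the curves are strictly monotone near their intersection, the souk therefore loses a positive fraction of the Walrasian surplus. When the two flows have the same reservation prices, the fraction lost tends to one. As the long-time limit is also the frictionless limit, these losses cannot be cured by making meetings more frequent. Our results do not bear on the conjecture of \cite{RD} on slow concessions, which concerns a souk without arrivals.

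Two points remain open within this model. When one side is not in excess and the agents bargain, we have proved only the upper bound in Theorem \ref{thm:rate}~(1), and likewise in \eqref{eq:linear}. When a positive fraction of the agents stays unserved, \eqref{eq:loss} bounds the efficiency, but we have not identified its limit. It would also be natural to treat arrivals in weekly batches, agents who lose patience, and the stochastic market with finitely many agents, which would be the exact counterpart of the Stigler--Luckock model without price priority.

\begin{thebibliography}{}

\bibitem[Agrawal et al., 2018]{AZM}
Agrawal, S., Zadimoghaddam, M., and Mirrokni, V. (2018). Proportional allocation: simple, distributed, and diverse matching with high entropy. In \emph{Proceedings of the 35th International Conference on Machine Learning}, PMLR 80.

\bibitem[Bergstrom, 2004]{Bergstrom}
Bergstrom, T. C. (2004). Experimental markets and Chamberlin's excess trading conjecture. Working paper, University of California at Santa Barbara.

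\bibitem[Bordenave et al., 2013]{BLS}
Bordenave, C., Lelarge, M., and Salez, J. (2013). Matchings on infinite graphs. \emph{Probability Theory and Related Fields}, 157:183--208.

\bibitem[Brunet and Derrida, 1997]{BD}
Brunet, \'E. and Derrida, B. (1997). Shift in the velocity of a front due to a cutoff. \emph{Physical Review E}, 56:2597--2604.

\bibitem[Burger et al., 2013]{Burger}
Burger, M., Caffarelli, L., Markowich, P., and Wolfram, M.-T. (2013). On a Boltzmann-type price formation model. \emph{Proceedings of the Royal Society A}, 469. arXiv:1302.5650.

\bibitem[Butucea et al., 2018]{BDDF}
Butucea, C., Delmas, J.-F., Dutfoy, A., and Fischer, R. (2018). Maximum entropy distribution of order statistics with given marginals. \emph{Bernoulli}, 24:115--155. arXiv:1509.02019.

\bibitem[Chamberlin, 1948]{Chamberlin}
Chamberlin, E. H. (1948). An experimental imperfect market. \emph{Journal of Political Economy}, 56:95--108.

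\bibitem[Gale, 1987]{Gale}
Gale, D. (1987). Limit theorems for markets with sequential bargaining. \emph{Journal of Economic Theory}, 43:20--54.

\bibitem[Gode and Sunder, 1993]{GodeSunder}
Gode, D. K. and Sunder, S. (1993). Allocative efficiency of markets with zero-intelligence traders. \emph{Journal of Political Economy}, 101:119--137.

\bibitem[Kelly and Yudovina, 2018]{KY}
Kelly, F. and Yudovina, E. (2018). A Markov model of a limit order book: thresholds, recurrence, and trading strategies. \emph{Mathematics of Operations Research}, 43:181--203.

\bibitem[Luckock, 2003]{Luckock}
Luckock, H. (2003). A steady-state model of the continuous double auction. \emph{Quantitative Finance}, 3:385--404.

\bibitem[Niu and Parsons, 2013]{NiuParsons}
Niu, J. and Parsons, S. (2013). Maximizing matching in double-sided auctions. arXiv:1304.3135.

\bibitem[Riane and David, 2026]{RD}
Riane, N. and David, C. (2026). Walrasian \emph{non-t\^atonnement}: a kinetic model of bargaining on an Eid souk. arXiv:2611.35325.

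\bibitem[Satterthwaite and Shneyerov, 2007]{SS}
Satterthwaite, M. and Shneyerov, A. (2007). Dynamic matching, two-sided incomplete information, and participation costs: existence and convergence to perfect competition. \emph{Econometrica}, 75:155--200.

\bibitem[Stigler, 1964]{Stigler}
Stigler, G. J. (1964). Public regulation of the securities markets. \emph{Journal of Business}, 37:117--142.

\bibitem[Swart, 2018]{Swart}
Swart, J. M. (2018). Rigorous results for the Stigler--Luckock model for the evolution of an order book. \emph{Annals of Applied Probability}, 28:1491--1535. arXiv:1605.01551.

\end{thebibliography}

\end{document}
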